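# Optimal Exploration in Reinforcement Learning with Many Constraints: Randomized Policies Are Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal cancellation-free regret in ergodic average-cost constrained Markov decision processes (CMDPs) with any number $m$ of constraints. Provodin et al. (2023) state a bound of order $S\sqrt{AT}$ for posterior sampling, with $S$ states, $A$ actions and horizon $T$. Let $B$ bound the bias spans, and charge each deployed policy for its worst cost component. Every agent that plays deterministic policies then has worst-case regret $\Omega(\sqrt{BSAT\min\{S,\log(m+1)\}})$, even when an optimal policy is deterministic. So does posterior sampling. We give an algorithm with randomized policies whose regret is $\tilde O(\sqrt{BSAT})$ for every $m$, plus a term polylogarithmic in $T$. No agent can improve this rate by more than logarithmic factors.

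## 1 Introduction

A constrained reinforcement learning agent minimizes one cost while keeping others below given thresholds. When the thresholds express safety, an unsafe policy today is not excused by a cautious one tomorrow, so violations should not cancel. There may also be very many constraints. For example, keeping the state distribution close to a target in total variation amounts to $2^S$ linear constraints.

Provodin et al. (2023) proposed the posterior sampling algorithm PSConRL for average-cost CMDPs. They state a regret bound of $\tilde O(HS\sqrt{AT})$, where $H$ bounds the hitting times. The bound is formulated with positive parts and does not depend on $m$. Its leading term uses $H$ only to bound the bias span. It exceeds the optimal unconstrained rate by $\sqrt S$ and by the square root of the span, a gap that Provodin et al. (2024) leave open.

The factor $\sqrt S$ has a natural cause. To check one policy against many constraints, one may have to learn its whole state distribution, which takes $S/\epsilon^2$ samples at accuracy $\epsilon$. There may be $SA$ unrelated policies to check.

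**Our main contribution** is to show when this obstacle is real. It is real for every agent that plays deterministic policies, and for PSConRL with any stopping rule (Theorem 1). An agent that keeps its policies spread out and changes them slowly avoids it, and attains the unconstrained rate for every $m$ (Theorem 2).

Section 2 fixes the setting, and Section 3 gives the algorithm and both theorems. Section 4 proves them from two lemmas, whose proofs are in the appendix. Section 5 discusses earlier work and Section 6 concludes.

## 2 Problem formulation

### 2.1 Constrained Markov decision processes

A CMDP has $S\ge2$ states, $A\ge2$ actions, transitions $p$, costs $c_0,\dots,c_m$ with values in $[0,1]$, and thresholds $\tau_1,\dots,\tau_m$. We write $x=(s,a)$ for a state-action pair and put $K=SA$.

Under the assumptions below, a stationary policy $\pi$ has a unique stationary distribution $\mu^\pi$ on pairs. Its loss is $J^\pi(c)=\langle\mu^\pi,c\rangle$. Its bias $v$, normalized by $\min v=0$, solves
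$$J^\pi(c)+v(s)=\sum_a\pi(a|s)\Big[c(s,a)+\sum_{s'}p(s'|s,a)v(s')\Big].\tag{1}$$
Let $J^*$ be the least value of $J^\pi(c_0)$ subject to $J^\pi(c_i)\le\tau_i$ for all $i\ge1$. For a positive distribution $\mu$ on pairs, put $\mu(s)=\sum_a\mu(s,a)$ and $\pi_\mu(a|s)=\mu(s,a)/\mu(s)$.

### 2.2 The reinforcement learning problem

The agent knows the costs and thresholds, but not $p$. At time $t$ it selects a stationary policy $\pi_t$, using the history and its own randomness, and draws $a_t\sim\pi_t(\cdot|s_t)$. Define
$$\Delta(\pi)=\max\Big\{0,\ J^\pi(c_0)-J^*,\ \max_{i\ge1}\big(J^\pi(c_i)-\tau_i\big)\Big\},\qquad \mathrm{Reg}_+(T)=\mathbb E\sum_{t=1}^T\Delta(\pi_t).$$
The Bayesian regret $\mathrm{BR}_+(T)$ is the average of $\mathrm{Reg}_+(T)$ over a prior on $p$.

Provodin et al. take positive parts of one-step costs. That sum is linear even for an optimal policy whose costs fluctuate around the threshold, and their proof in fact treats signed sums. Following Efroni et al. (2020), we take positive parts of losses. The quantity $\mathrm{Reg}_+$ dominates the resulting regret of every cost component.

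### 2.3 Assumptions

**Assumption 1.** Under every stationary policy, the expected time to hit any state from any other is at most an integer $H$.

This is the hitting time assumption of Provodin et al. They impose it on the randomized policies with finite hitting times. It extends to all policies by mixing in the uniform policy with vanishing weight.

**Assumption 2.** Some policy satisfies all constraints.

We let $B\in[1,H]$ bound $\max v$ for all policies and all costs with values in $[0,1]$. The choice $B=H$ is always valid. However, $H\ge S-1$ up to a constant factor, whereas $B$ can be bounded independently of $S$.

## 3 Mirror descent algorithm

Throughout, $\iota=\log T$, the letters $C,c$ denote absolute constants, and $\|\cdot\|$ is the Euclidean norm. Set
$$b=SH,\quad \zeta=\frac1{8b^2},\quad n_0=\Big\lceil\frac{C_0KS^2\iota}{\zeta^2}\Big\rceil,\quad q=1-\frac1\iota,\quad\eta=\frac{1}{C_1\iota^5},\quad R=C_2K\iota^6,$$
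where the absolute constants $C_0,C_1,C_2$ are chosen large enough, in this order.

**Flow residual.** Encode a transition from $x=(s,a)$ to $s'$ by $Y=\mathbf 1_{s'}-\mathbf 1_s\in\mathbb R^S$, and let $\theta_x$ be its mean. A distribution $\mu$ is stationary exactly when $\theta(\mu)=\sum_x\mu_x\theta_x$ vanishes.

A *warm-up* plays the uniform policy until it has $n_0$ fresh samples of each pair. The algorithm starts with one. From it, let $\tilde\theta_x$ be the empirical mean of $Y$, and let $\Sigma_x$ be the empirical mean of $YY^\top$ plus $(2/b)I$. Define
$$L(\mu)=\sum_x\mu_x\Sigma_x,\qquad f(\mu)=\theta(\mu)^\top L(\mu)^{-1}\theta(\mu)=\max_v\big\{2\theta(\mu)^\top v-v^\top L(\mu)v\big\}.$$
The residual $f$ is unknown. It is convex, being a maximum of linear functions. We minimize it over the known sets
$$X=\Big\{\mu:\ \sum_x\mu_x=1,\ \ \mu_x\ge T^{-2},\ \ \Big\|\sum_x\mu_x\tilde\theta_x\Big\|_1\le\zeta,\ \ \langle\mu,c_i\rangle\le\tau_i+\tfrac1T\ \ (i\ge1)\Big\}$$
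and $X_\beta=\{\mu\in X:\langle\mu,c_0\rangle\le\beta\}$.

**Regularizer.** Let $D$ be the Bregman divergence of
$$\Psi(\mu)=-\sum_x\log\mu_x-\log\det M(\mu),\qquad M(\mu)=\sum_x\mu_x^q\Sigma_x.$$
Lemma 5 shows that $\Psi$ is convex. Because $q<1$, it also stabilizes the *leverage scores* $w_x(\mu)=\mu_x^q\operatorname{tr}(M(\mu)^{-1}\Sigma_x)$, which sum to $S$.

**Algorithm description.** The subroutine $\mathrm{Run}(\beta,n)$, for $n$ a multiple of $b$, processes $n$ samples. Inside a run, $t$ counts these samples rather than time steps.

A run begins with its own warm-up, which supplies batch $0$ of each pair. The samples of that pair processed later form consecutive batches $j=1,2,\dots$ of sizes $n_j=2^jn_0$. Set $\nu=\mu_1=\arg\min_{X_\beta}\Psi$ and perform $n/b$ episodes as follows.

1. Draw $b$ states independently from the state marginal of $\nu$. Play $\pi_\nu$ until each state has produced at least as many transitions as it was drawn. Match the $k$-th draw of a state with its $k$-th transition in this episode. This gives $b$ samples $(x_t,Y_t)$, ordered as the draws.
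2. Process these samples in order. Let $\hat\theta_{t,x}$ be the mean of the last batch of $x$ completed before sample $t$. Put $\hat\theta_t=\sum_x\mu_{t,x}\hat\theta_{t,x}$, and replace it by $0$ if $\|\hat\theta_t\|_1>3\zeta$. Set
$$v_t=L(\mu_t)^{-1}\hat\theta_t,\qquad g_t=\frac{2Y_t^\top v_t-v_t^\top\Sigma_{x_t}v_t}{\nu_{x_t}}\,\mathbf 1_{x_t},$$
$$\mu_{t+1}=\arg\min_{\mu\in X_\beta}\ \eta\langle g_t,\mu\rangle+D(\mu,\mu_t).$$
3. Replace $\nu$ by the average of the $b$ iterates $\mu_t$ of this episode.

The run returns $Z=\sum_tv_t^\top L(\mu_t)v_t$. An outer loop raises $\beta$ towards $J^*$ from below.

> **Algorithm 1.** After the initial warm-up, set $\alpha=\min_X\langle\mu,c_0\rangle$, $n=b$ and $h=1/T$. Repeat the following *test* until time $T$.
>
> - Put $\beta=\alpha+h$ and call $\mathrm{Run}(\beta,n)$ a total of $\lceil24\iota\rceil$ times.
> - If more than half of the calls return $Z\le44R$, the test *passes*. Set $(\alpha,n,h)\leftarrow(\beta,2n,1/T)$.
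> - Otherwise it *fails*. Set $h\leftarrow(1+\frac1{400})h$.

If $X$ is empty, the algorithm acts arbitrarily.

**Main results.**

**Theorem 1 (Lower bounds).** *Let $S\ge512$, $A\ge2$, $m\ge1$, $B\ge5\log_2S$ and $T\ge BS^2A$. Each statement below holds for some costs, thresholds and prior.*

*(a) Every agent has $\mathrm{BR}_+(T)\ge c\sqrt{BSAT}$.*

*(b) Every agent whose policies $\pi_t$ are deterministic has*
$$\mathrm{BR}_+(T)\ge c\sqrt{BSAT\,\min\{S,\log(m+1)\}}.$$
*So does PSConRL, run with the true prior and any rule for ending episodes.*

*Each CMDP in the support has span bound $B$, hitting times $O(SB)$, a deterministic optimal policy, and a policy that meets all constraints with slack $1/4$.*

**Theorem 2 (Matching upper bound).** *Under Assumptions 1 and 2, for every $m$ and $T\ge2$, Algorithm 1 satisfies*
$$\mathrm{Reg}_+(T)\le C\sqrt{BSAT\log^9T}+CH^5S^8A^3\log^4T.$$

**Remark.** Theorem 2 holds for each CMDP, and hence under every prior. The algorithm uses $H$ and $T$, but needs neither $B$ nor strict feasibility. In Theorem 1(b) the agent may choose its deterministic policy at random. That bound reaches $S\sqrt{BAT}$ when $m$ is exponential in $S$. It relies on charging the worst constraint at each time, and is not claimed for a single fixed component.

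## 4 Theoretical analysis

For Theorem 2 we may assume $T\ge2SAH$, since otherwise the additive term exceeds $T$. By Hoeffding's inequality, with probability at least $1-1/T$ the initial warm-up estimates every $p(\cdot|x)$ within $\zeta$ in $\ell_1$. Lemmas 3 and 4 are conditional on such a warm-up. In that case, for all $x$ and all $\mu\in X$,
$$\mathbb E_xYY^\top+\tfrac1bI\preceq\Sigma_x\preceq\mathbb E_xYY^\top+\tfrac3bI,\qquad\Sigma_x\preceq4I,\qquad\|\theta(\mu)\|_1\le2\zeta,\qquad bf(\mu)\le1.\tag2$$

The first lemma shows that the residual controls all costs at once.

**Lemma 3 (Residual lemma).** *For every $\nu\in X$ and every cost $c$ with values in $[0,1]$,*
$$|J^{\pi_\nu}(c)-\langle\nu,c\rangle|\le\sqrt{7Bf(\nu)}.$$
*Given the past, an episode that uses $\nu$ has expected length at most $6b$. Its $b$ samples are independent, with $x_t\sim\nu$ and next state drawn from $p(\cdot|x_t)$.*

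The second lemma is the core of the upper bound. Let $\phi(\beta)=\min_{X_\beta}f$, a convex nonincreasing function, and let
$$\mathrm{err}_t=\big\|L(\mu_t)^{-1/2}(\hat\theta_t-\theta(\mu_t))\big\|^2.$$

**Lemma 4 (Run lemma).** *For $n\le2T$, given the past, $\mathrm{Run}(\beta,n)$ satisfies*
$$\mathbb E\sum_{t\le n}f(\mu_t)\le3n\phi(\beta)+R,\qquad\mathbb E\sum_{t\le n}\mathrm{err}_t\le\frac{n\phi(\beta)}{100}+R.$$

Estimating each $\theta_x$ separately would give $KS$ in place of $R=\tilde O(K)$. The proof in Appendix A.2 instead charges pair $x$ about $1+\max_tw_x(\mu_t)$. It then shows that the iterates move so little that these charges sum to $\tilde O(K)$.

### 4.1 Proof of Theorem 1

**The CMDP.** Let $k\in(S/8,S/4]$ be a power of two, $d=4\lfloor S/8\rfloor$ and $\ell=B/5$. There are three kinds of states.

- The nodes of a complete binary tree with $k$ leaves. The agent starts at the root. At an inner node, action 1 goes left and all other actions go right. The $kA$ pairs at the leaves are called *arms*.
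- $d$ *outcome* states, reached by pulling arms. Under any action, an outcome state is left with probability $1/\ell$. The agent then moves to the root with probability $0.9$, and otherwise to a uniformly random non-outcome state.
- The remaining states, which lead to the root.

A *word* is a vector $(z,-z)$ with $z\in\{\pm1\}^{d/2}$. In this proof, inner products on $\mathbb R^d$ are divided by $d$. Fix $\chi=(z',z')\in\{\pm1\}^d$ with zero sum; it is orthogonal to every word. Below we choose bad words $\sigma^1,\dots,\sigma^N$ and good words $\tilde\sigma^1,\dots,\tilde\sigma^N$, with $N\le m$, such that
$$\langle\sigma^i,\tilde\sigma^j\rangle\le1/4\quad\text{for all }i,j.\tag3$$

The prior picks an arm $x^*$ uniformly and gives it a uniform good word $\sigma_{x^*}$. Every other arm $x$ independently gets a uniform bad word $\sigma_x$. Let $n=\lceil16T/(\ell kA)\rceil\ge16S$ and $\epsilon'=1/(8n)$. For some $\epsilon\le1/2$ chosen below, arm $x$ leads to outcome $y$ with probability
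$$\frac{1+\epsilon\sigma_x(y)+\epsilon'\mathbf 1\{x=x^*\}\chi(y)}d.$$

The travel time from leaving an outcome state to entering the next one is at most $\log_2k+2\le\ell$. Its law depends on neither the policy nor the words. So the stationary mass $\omega$ of the outcome states is a known constant, and $\omega\ge1/2$.

From any state, the next exit from an outcome state takes expected time at most $2\ell$. The root is therefore hit in expected time at most $2\ell/0.9$. Every bias span is at most twice this, and hence at most $B$. Each cycle visits any given state with probability at least $1/(10S)$, so all hitting times are $O(SB)$.

**Costs.** All costs vanish outside the outcome states. At outcome $y$, action 1 is *safe*, with $c_0=1$ and $c_i=0$ for $i\ge1$. The other actions have
$$c_0=\frac{1-\chi(y)}4,\qquad c_i=\frac{1+\sigma^i(y)}2.$$
Set $\tau_i=\frac\omega2(1+\frac\epsilon2)$, and repeat constraints if $m>N$. Always playing safe gives slack at least $1/4$.

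Let $\lambda_x(\pi)$ be the probability that $\pi$ pulls arm $x$ in a cycle. It does not depend on the hidden parameters. If $u$ is the stationary mass of the safe action, then
$$J^\pi(c_0)\ge\frac\omega4(1-\epsilon'\lambda_{x^*})+\frac u2,\qquad J^\pi(c_i)\ge\frac\omega2\Big(1+\epsilon\sum_x\lambda_x\langle\sigma^i,\sigma_x\rangle\Big)-u,\tag4$$
with equality in both when $u=0$.

Call $\pi$ *concentrated* if some $\lambda_x\ge0.9$. Every deterministic policy is concentrated. A deterministic policy that heads for $x^*$ whenever possible and never plays safe maximizes $\lambda_{x^*}$. It is feasible by (3), so it is optimal. By (4), every optimal policy has $\lambda_{x^*}\ge0.9$. PSConRL plays optimal policies of models in the support of the prior, so all of its policies are concentrated.

If the sum in (4) is at least $0.8$ for some $i$, then
$$\Delta(\pi)\ge\max\{u/2,\ 0.15\,\omega\epsilon-u\}\ge\epsilon/40.\tag5$$

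**Choosing the words.** Draw a uniform bad word $\sigma$, and then $n$ independent outcomes from $(1+\epsilon\sigma)/d$. Call the law of the outcomes $Q$. Define $\tilde Q$ in the same way with a good word. We arrange that
$$\mathrm{TV}(Q,\tilde Q)\le1/8.\tag6$$
For a fixed word, the density of the outcomes with respect to the uniform law has second moment $(1+\epsilon^2)^n$.

For (a), take $N=1$, $\tilde\sigma^1=-\sigma^1$ and $\epsilon^2=1/(100n)$. Comparing both laws with the uniform one gives $\mathrm{TV}\le\sqrt{e^{1/100}-1}<1/8$. The sum in (4) equals $1-2\lambda_{x^*}$. So (5) holds for every policy with $\lambda_{x^*}\le0.1$.

For (b), take $N=\min\{m,\lfloor e^{d/256}\rfloor\}$. If $N<24^4$, then $\min\{S,\log(m+1)\}$ is bounded and (b) follows from (a). Otherwise set $\epsilon^2=(\log N)/(2n)$ and draw all $2N$ words independently and uniformly.

By Hoeffding's inequality, (3) fails with probability at most $N^2e^{-d/64}<1/2$. The difference between the densities of $Q$ and $\tilde Q$ is an average of $N$ independent centered functions. Hence
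$$\mathbb E\,\mathrm{TV}(Q,\tilde Q)\le\tfrac12\sqrt{2(1+\epsilon^2)^n/N}\le N^{-1/4}\le1/24.$$
By Markov's inequality, some choice of words satisfies both (3) and (6). Fix it.

A concentrated policy with $\lambda_{x^*}\le0.1$ puts weight at least $0.9$ on an arm with a bad word $\sigma^i$. For this $i$, the sum in (4) is at least $0.8$. So (5) holds for that policy.

**The good arm is not found.** Let $\mathbb P_x$ be the law of the interaction given $x^*=x$. Let $\mathbb P_0$ be the law when all arms get bad words and there is no $x^*$. Fix $t\le T$. Let $E_x$ be the event that $x$ is pulled more than $n$ times before time $t$, or that $\lambda_x(\pi_t)>0.1$.

The expected total number of pulls is at most $1+T/\ell\le2T/\ell$. At most nine arms have $\lambda_x>0.1$. Therefore
$$\frac1{kA}\sum_x\mathbb P_0(E_x)\le\frac18+\frac9{kA}\le\frac14.$$
The event $E_x$ depends on the outcomes of arm $x$ only through the first $n$ of them. By (6),
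$$\mathbb P_x(E_x)\le\mathbb P_0(E_x)+\tfrac18+n\epsilon'=\mathbb P_0(E_x)+\tfrac14.$$
Thus $\lambda_{x^*}(\pi_t)\le0.1$ with probability at least $1/2$, and (5) gives $\mathrm{BR}_+(T)\ge\epsilon T/80$. Both claims follow because $n\le CT/(BSA)$. ∎

### 4.2 Proof of Theorem 2

A bad initial warm-up contributes at most $1$ to the regret, so condition on a good one.

Mix the stationary distribution of an optimal policy with that of the uniform policy, giving the latter weight $1/T$. The mixture $\mu^\circ$ is stationary. By Kac's formula, its entries are at least $1/(TA(H+1))\ge T^{-2}$. So $\mu^\circ\in X$, and $\beta^\circ=\langle\mu^\circ,c_0\rangle$ satisfies
$$\phi(\beta^\circ)=0,\qquad\beta^\circ\le J^*+1/T.$$
For the analysis, continue the algorithm until it completes a test with $n\ge T$. This takes at least $T$ time steps, and all runs have $n\le2T$.

**The tests are reliable.** In any run,
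$$\tfrac12\sum_tf(\mu_t)-\sum_t\mathrm{err}_t\le Z\le2\sum_tf(\mu_t)+2\sum_t\mathrm{err}_t.$$
If $n\phi(\beta)\le R$, Lemma 4 gives $\mathbb EZ\le11R$, so $\mathbb P(Z>44R)\le1/4$. If $n\phi(\beta)\ge200R$, then $Z\le44R$ forces $\sum_t\mathrm{err}_t\ge0.28\,n\phi(\beta)$. By Lemma 4 this has probability below $1/4$.

Call a test *correct* if passing implies $\phi(\beta)<200R/n$ and failing implies $\phi(\beta)>R/n$. By the Azuma–Hoeffding inequality, each test is correct with conditional probability at least $1-T^{-3}$.

**The level stays low.** While the tests are correct, we have $\phi(\alpha)\le400R/n$. This holds initially by (2) and is restored at each pass.

After a correct failure, $\phi(\beta)>0$, so $\beta<\beta^\circ$. Convexity then gives
$$\frac{\beta^\circ-\beta}{\beta^\circ-\alpha}\ge\frac{\phi(\beta)}{\phi(\alpha)}\ge\frac1{400}.$$
So the next level, $\beta+h/400$, is still at most $\beta^\circ$. In particular $h\le1$, and there are $O(\iota)$ failures in a row at most.

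A pass raises the level by $1/T$ and doubles $n$. Hence, up to and including the first incorrect test, there are $O(\iota^2)$ tests and $O(\iota^3)$ runs, all with $\beta\le J^*+C\iota/T$. The event that some test is incorrect contributes $O(1)$ to the regret.

**Summing the regret.** Consider a run before which all completed tests were correct. It has $n\phi(\beta)\le400R$. By convexity and (2),
$$\sum_{\text{episodes}}bf(\nu)\le1+\sum_tf(\mu_t).$$
By Lemmas 3 and 4, the sum of $f(\nu)$ over the time steps of its episodes has expectation $O(R)$. Over all such runs, the expectation is $O(R\iota^3)=O(K\iota^9)$.

Since $\nu\in X_\beta$, Lemma 3 gives $\Delta(\pi_\nu)\le\sqrt{7Bf(\nu)}+C\iota/T$. By the Cauchy–Schwarz inequality, the episodes contribute at most $C\sqrt{BKT\iota^9}+C\iota$ up to time $T$.

Each warm-up has expected length at most $Kn_0A(H+1)=O(H^5S^8A^3\iota)$, and there are $O(\iota^3)$ of them. ∎

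## 5 Related work

Without constraints, Jaksch et al. (2010) proved a lower bound of order $\sqrt{SAT}$ times the square root of the diameter. Theorem 1(a) is a version of their argument. Zhang and Ji (2019) and Boone and Zhang (2024) attain the corresponding rate in terms of the span. Goo and Hong (2026) show that posterior sampling attains the minimax leading term in unconstrained episodic problems under every prior. Theorem 1(b) shows that PSConRL is not minimax optimal for our criterion.

With constraints, Chen et al. (2022) and Yu et al. (2026) treat the larger weakly communicating class, but allow cancellations. Cancellation-free bounds for episodic CMDPs are due to Efroni et al. (2020), Müller et al. (2024) and Stradi et al. (2025). Their $\sqrt T$ bounds grow at least linearly in $S$ for dense transitions. Wei et al. (2025) obtain sample complexity linear in $SA$ for one constraint, with a generative model. We know of no earlier cancellation-free bound of order $\sqrt{BSAT}$ that is uniform in $m$.

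| Result | Leading term | Criterion |
|---|---|---|
| Chen et al. (2022) | $\tilde O(\mathrm{span}\cdot S\sqrt{AT})$ | signed sums |
| Provodin et al. (2023), as stated | $\tilde O(HS\sqrt{AT})$ | see Section 2.2 |
| Theorem 1(b), large $m$ | $\Omega(S\sqrt{BAT})$ | cancellation-free |
| Theorems 1(a) and 2, any $m$ | $\tilde\Theta(\sqrt{BSAT})$ | cancellation-free |

The closest technique comes from multi-distribution learning. Zhang, Zhan, Chen, Du and Lee (2024) reuse samples for best responses, use fresh samples for Hedge updates, and bound the sum of the coordinatewise maxima of the Hedge weights. We follow that plan. To obtain the factor $\sqrt B$ from on-policy samples, we replace weights by leverage scores and introduce the regularizer $\Psi$.

Several other ideas are borrowed:

- The regularizer is related to Vaidya's (1996) volumetric barrier.
- Shamir and Zhang (2013) use an earlier iterate as the comparator.
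- The doubling batches and the union bound over profiles follow Zhang, Chen, Lee and Du (2024).
- Theorem 1(b) combines soft covering (Han and Verdú, 1993) with a tree like that of Jin et al. (2020).

## 6 Conclusion

For cancellation-free learning with arbitrarily many constraints, the order $S\sqrt{AT}$ can be improved by exactly $\sqrt S$, up to logarithms. The improvement requires randomized policies even when a deterministic policy is optimal, and PSConRL does not achieve it.

Our upper bound concerns the losses of the deployed policies. Its additive term is a large polynomial in $H$, $S$ and $A$. Reducing that term, and removing the hitting time assumption, remain open.

## Appendix A. Omitted details for Section 4

### A.1 Proof of the residual lemma (Lemma 3)

Let $\pi=\pi_\nu$, and let $v\in[0,B]^S$ be its bias for $c$. Averaging (1) over the state marginal of $\nu$ gives
$$J^\pi(c)-\langle\nu,c\rangle=\theta(\nu)^\top v.\tag7$$
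Taking $c$ to be the indicator of a state $s$ yields $|\mu^\pi(s)-\nu(s)|\le2B\zeta\le1/(4H)$. By Kac's formula, $\mu^\pi(s)\ge1/(H+1)$. Hence $\nu\le2\mu^\pi$.

For a stationary transition $s\to s'$ under $\pi$, equation (1) gives
$$\mathbb E(v(s')-v(s))^2=2\,\mathbb E\big[v(s)(v(s)-v(s'))\big]=2\,\mathbb E\big[v(s)(c(s,a)-J^\pi(c))\big]\le2B.$$
By (2), $v^\top L(\nu)v\le4B+3SB^2/b\le7B$. The Cauchy–Schwarz inequality in (7) proves the first claim.

Generate the episode from independent stacks of i.i.d. (action, next state) pairs, one stack per state. The matching reads these stacks in an order that is independent of their contents. This gives the stated law of the samples.

Let $\varrho$ be the return time to $s$. It has mean $1/\mu^\pi(s)$, and
$$\mathbb E\varrho^2\le2\,\mathbb E\sum_{0\le k<\varrho}(\varrho-k)\le2(H+1)\,\mathbb E\varrho.$$
The time needed to serve $s$ is at most its first hitting time plus one return time for each draw of $s$. The second part is a sum of $b$ i.i.d. terms with mean at most $2$ and second moment at most $8H$. So the expected maximum over $s$ is at most $SH+2b+\sqrt{8SHb}\le6b$. ∎

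### A.2 Proof of the run lemma (Lemma 4)

Write $\mathsf F=\mathbb E\sum_tf(\mu_t)$ and $\mathsf E=\mathbb E\sum_t\mathrm{err}_t$. Let $\nu_t$ be the value of $\nu$ at sample $t$. Let $\mathbb E_t$ condition on the run's warm-up and its first $t-1$ samples. We use the function
$$\kappa(r)=r-1-\log r,\qquad\kappa(r)\ge\tfrac14\min\{(r-1)^2,|r-1|\},\qquad\kappa(r)\ge\tfrac13\min\{\log^2r,1\}.$$

**Step 1: one update.** We show by induction that $\mu_t/2\le\nu_t\le2\mu_t$. Suppose this holds at $t$, and put $z_t=\mu_{t,x_t}|g_{t,x_t}|$. Clipping gives $\|v_t\|\le3\zeta b=3/(8b)$. By (2),
$$z_t\le4/b,\qquad\mathbb E_tz_t^2\le20\,v_t^\top L(\mu_t)v_t\le40\big(f(\mu_t)+\mathrm{err}_t\big).$$

Let $r_x=\mu_{t+1,x}/\mu_{t,x}$. The optimality of $\mu_{t+1}$ and Lemma 5 give
$$0\le\eta\langle g_t,\mu_t-\mu_{t+1}\rangle-D(\mu_{t+1},\mu_t)\le\eta z_t|r_{x_t}-1|-\sum_x\kappa(r_x).\tag8$$
Take $\eta\le1/128$. Then (8) implies $|r_x-1|\le4\eta z_t\le1/(8b)$, first for $x=x_t$ and then for all $x$. Iterates at most $2b$ steps apart are therefore within a factor of $2$ of each other, which completes the induction.

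The right side of (8) is at most $\eta^2z_t^2$. The three-point inequality of mirror descent thus gives, for $u\in X_\beta$,
$$D(u,\mu_{t+1})-D(u,\mu_t)\le\eta\langle g_t,u-\mu_t\rangle+\eta^2z_t^2.$$
If $u$ is determined before sample $t$, then
$$\mathbb E_t\langle g_t,u\rangle=2\theta(u)^\top v_t-v_t^\top L(u)v_t.$$
This is at most $f(u)$, and it equals $f(\mu_t)-\mathrm{err}_t$ when $u=\mu_t$. Hence
$$\mathbb E\big[D(u,\mu_{t+1})-D(u,\mu_t)\big]\le\eta\,\mathbb E\big[f(u)-\tfrac12f(\mu_t)+2\,\mathrm{err}_t\big].\tag9$$

On $X$ we have $T^{-2}\sum_x\Sigma_x\preceq M(\mu)\preceq\sum_x\Sigma_x$. So $\Psi$ varies by at most $4K\iota$ there, and $D(u,\mu_1)\le4K\iota$. Summing (9) with $u$ a minimizer of $f$ on $X_\beta$ gives
$$\mathsf F\le8K\iota/\eta+2n\phi(\beta)+4\mathsf E.\tag{10}$$

**Step 2: the iterates move little.** Apply (9) with $u=\mu_k$ for $t=k,\dots,k+l-1$, and then sum over $k$. For every lag $l$, this gives
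$$\frac1l\sum_{k\le n-l}\mathbb E\,D(\mu_k,\mu_{k+l})\le\eta(\mathsf F+2\mathsf E).\tag{11}$$

Let $W=\sum_x\max_{t\le n}w_x(\mu_t)$. For each $x$, *mark* time $1$, and then mark each time at which $\mu_{t,x}$ has changed by a factor of at least $2$ since the previous mark. Let $U$ be the total number of marks after time $1$.

For each $x$, apply Lemma 6 to the sequence $\sqrt{w_x(\mu_t)}$. Apply it also to $\log\mu_{t,x}$, with distances truncated at $1$. Sum over $x$ and use Lemma 5 and (11). Since $\sum_xw_x(\mu_1)=S$, we obtain
$$\mathbb E[W+U]\le2S+C\iota^3\eta(\mathsf F+2\mathsf E).\tag{12}$$

**Step 3: little movement implies small error.** We prove that, with probability $1-O(T^{-2})$,
$$\sum_t\mathrm{err}_t\le C\iota^2(K+W+U).\tag{13}$$

*The noise.* By Lemma 3 we may generate the samples of each pair in advance. The means $\bar Y_{x,j}$ of the batches $0\le j\le\log_2(2T)$ are then independent. Collect the vectors
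$$\xi_{x,j}=\sqrt{n_j}\,\Sigma_x^{-1/2}(\bar Y_{x,j}-\theta_x)$$
into one vector $\xi$, of dimension $O(KS\iota)$.

For a unit vector $u$, the variable $\langle u,\xi\rangle$ is a sum of independent centered terms. Their total variance is at most $1$, and each is bounded by $\sqrt{2b/n_0}$. Bernstein's inequality gives
$$\mathbb P(|\langle u,\xi\rangle|>z)\le2e^{-z^2/3}\qquad\text{for }0\le z\le\sqrt{n_0/b}.$$
A union bound over a $1/2$-net shows that $\|\xi\|\le z_0:=C\sqrt{KS\iota}$ with probability at least $1-T^{-2}$.

For large $C_0$ we have $z_0\le\sqrt{n_0/b}$. So $\xi'=\xi\,\mathbf 1\{\|\xi\|\le z_0\}$ satisfies the tail bound for all $z\ge0$. Moreover, when $\|\xi\|\le z_0$, every batch mean is within $2z_0\sqrt{S/n_0}\le\zeta$ of $\theta_x$ in $\ell_1$. In that case no clipping occurs.

*A fixed profile.* A *profile* is a deterministic array $(\bar\mu_{t,x},j_{t,x})$, indexed by $t\le n$ and $x$. Here $\bar\mu_{t,x}\in[T^{-2},1]$ is a power of two and $j_{t,x}$ is a batch index. Put $\rho_{t,x}=\bar\mu_{t,x}/n_{j_{t,x}}$. Call the profile *admissible* if
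$$\sum_{t:\,j_{t,x}=j}\rho_{t,x}\le40\quad\text{for all }x,j.$$
Let $G_{t,x}=\bar\mu_{t,x}^{1/2}L(\bar\mu_t)^{-1/2}\Sigma_x^{1/2}$, so that $\sum_xG_{t,x}G_{t,x}^\top=I$. Define the seminorms
$$\Gamma_t(\xi)=\max_{a\in[-1,1]^K}\Big\|\sum_xa_x\sqrt{\rho_{t,x}}\,G_{t,x}\,\xi_{x,j_{t,x}}\Big\|,\qquad\Gamma=\Big(\sum_t\Gamma_t^2\Big)^{1/2}.$$
The block row $(G_{t,x})_x$ has operator norm $1$, so $\Gamma_t(\xi)^2\le\sum_x\rho_{t,x}\|\xi_{x,j_{t,x}}\|^2$. For an admissible profile, it follows that $\Gamma(\xi)\le\sqrt{40}\,\|\xi\|$.

Let $\gamma$ be a standard Gaussian vector of the same dimension as $\xi$. Fix $t$ and group the pairs by the value of $\rho_{t,x}$. There are $O(\iota)$ groups. For a group $\mathcal G$ and fixed signs $a_x$, the function
$$\Big\|\sum_{x\in\mathcal G}a_xG_{t,x}\gamma_{x,j_{t,x}}\Big\|$$
is $1$-Lipschitz in $\gamma$ and has second moment $\sum_{x\in\mathcal G}\|G_{t,x}\|_F^2$. By Gaussian concentration, its maximum over the $2^{|\mathcal G|}$ sign patterns has second moment at most $C\sum_{x\in\mathcal G}(1+\|G_{t,x}\|_F^2)$.

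The maximum defining $\Gamma_t$ is attained at a sign vector. The Cauchy–Schwarz inequality over the groups therefore gives
$$\mathbb E\,\Gamma_t(\gamma)^2\le C\iota\sum_x\rho_{t,x}\big(1+\|G_{t,x}\|_F^2\big).$$
Admissibility implies $\sum_t\rho_{t,x}\le C\iota$. Hence $\mathbb E\,\Gamma(\gamma)^2\le C\iota^2(K+\bar W)$, where $\bar W=\sum_x\max_t\|G_{t,x}\|_F^2$.

*All profiles.* A *change* is a position $(t,x)$ whose entry differs from the entry at $(t-1,x)$. At most $\exp(C\iota(K+k))$ profiles have $k$ changes. Apply Lemma 7 to $\xi'$ and take a union bound. With probability at least $1-T^{-2}$, every admissible profile satisfies
$$\Gamma(\xi')^2\le C\iota^2(K+\bar W)+C\iota(K+k),\tag{14}$$
where $k$ is its number of changes.

*The realized profile.* Let $j_{t,x}$ be the batch in use at sample $t$. Let $\bar\mu_{t,x}$ be the value of $\mu_{\cdot,x}$ at its latest mark, rounded up to a power of two. Then
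$$\mu_t/2\le\bar\mu_t\le4\mu_t,\qquad k\le U+CK\iota.$$
Since $\mu_x\le\mu_x^q\le e^2\mu_x$ on $X$, we have $\bar W\le8e^2W$. When no clipping occurs, $\mathrm{err}_t\le16\,\Gamma_t(\xi)^2$.

It remains to check admissibility. From any fixed starting time, the process $\exp\sum_t(\nu_{t,x}/2-\mathbf 1\{x_t=x\})$ is a supermartingale. So with probability at least $1-T^{-2}$, all pairs and all intervals of samples satisfy
$$\sum_t\nu_{t,x}\le2\sum_t\mathbf 1\{x_t=x\}+n_0.$$
While batch $j$ is in use, $x$ is sampled at most $2n_j$ times. Since $\bar\mu_t\le8\nu_t$, the sum of $\bar\mu_{t,x}$ over that period is at most $40n_j$. The realized profile is thus admissible, and (14) gives (13).

**Step 4: combining the bounds.** Clipping and (2) ensure that $\mathrm{err}_t\le1$ always. So (12) and (13) yield
$$\mathsf E\le CK\iota^2+C\iota^5\eta(\mathsf F+2\mathsf E).$$
Choose $C_1$ so that $C\iota^5\eta\le1/400$, and substitute (10). This gives $\mathsf E\le C'K\iota^6+n\phi(\beta)/197$ for an absolute constant $C'$. Substituting this back into (10) bounds $\mathsf F$. Both claims follow for large $C_2$. ∎

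### A.3 Auxiliary lemmas

**Lemma 5.** *For positive vectors $\mu,\nu$ and $\iota\ge2$,*
$$D(\mu,\nu)\ge\sum_x\kappa(\mu_x/\nu_x)+\frac1{2\iota}\sum_x\Big(\sqrt{w_x(\mu)}-\sqrt{w_x(\nu)}\Big)^2.$$
*In particular, $\Psi$ is strictly convex.*

*Proof.* Let $r_x=\mu_x/\nu_x$, and let $\lambda_i$ be the eigenvalues of $M(\nu)^{-1}M(\mu)$. We have $\partial_x\log\det M(\nu)=qw_x(\nu)/\nu_x$ and $\sum_i(\lambda_i-1)=\sum_xw_x(\nu)(r_x^q-1)$. Therefore
$$D(\mu,\nu)=\sum_x\kappa(r_x)+\sum_i\kappa(\lambda_i)+\sum_xw_x(\nu)\big[1+q(r_x-1)-r_x^q\big].$$

Convexity in the exponent gives $r^q\le(2q-1)r+(2-2q)\sqrt r$. So the bracket is at least $(1-q)(\sqrt{r_x}-1)^2\ge\iota^{-1}(r_x^{q/2}-1)^2$. With $\tilde w_x=r_x^qw_x(\nu)$, the last sum is thus at least $\iota^{-1}\sum_x(\sqrt{\tilde w_x}-\sqrt{w_x(\nu)})^2$.

Next put $G_x=\mu_x^{q/2}M(\mu)^{-1/2}\Sigma_x^{1/2}$ and $P=(M(\mu)^{1/2}M(\nu)^{-1}M(\mu)^{1/2})^{1/2}$. Then $w_x(\mu)=\|G_x\|_F^2$, $\tilde w_x=\|PG_x\|_F^2$ and $\sum_xG_xG_x^\top=I$. Hence
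$$\sum_x\Big(\sqrt{\tilde w_x}-\sqrt{w_x(\mu)}\Big)^2\le\|P-I\|_F^2=\sum_i(\sqrt{\lambda_i}-1)^2\le\sum_i\kappa(\lambda_i).$$
The triangle inequality finishes the proof. ∎

**Lemma 6 (Rademacher–Menshov argument).** *Let $y_1,\dots,y_n$ be points in a metric space, and let $1\le t_0<\dots<t_r\le n$. Then*
$$\sum_{i=1}^r\operatorname{dist}(y_{t_{i-1}},y_{t_i})^2\le2(1+\log_2n)\sum_{l\in\{1,2,4,\dots\}}\frac1l\sum_{k\le n-l}\operatorname{dist}(y_k,y_{k+l})^2.$$

*Proof.* Shift the dyadic grid on the integers by a uniform offset modulo a power of two exceeding $n$. Each $[t_{i-1},t_i]$ is a concatenation of grid intervals, with at most two of each length. No grid interval is used for two values of $i$. Apply the triangle and Cauchy–Schwarz inequalities, and average over the offset. A given interval of dyadic length $l$ belongs to the grid with probability $1/l$. ∎

**Lemma 7 (Talagrand's comparison inequality; Vershynin, 2018, Theorems 8.5.5 and 8.6.1).** *Suppose that a random vector $\xi$ satisfies $\mathbb P(|\langle u,\xi\rangle|>z)\le2e^{-z^2/3}$ for all unit vectors $u$ and all $z\ge0$. Let $\Gamma$ be a seminorm with $\Gamma\le\lambda\|\cdot\|$, and let $\gamma$ be standard Gaussian. Then, for every $z\ge0$, with probability at least $1-2e^{-z^2}$,*
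$$\Gamma(\xi)\le C\big(\mathbb E\,\Gamma(\gamma)+\lambda z\big).$$

No centering is needed, since multiplying $\xi$ by an independent random sign leaves $\Gamma(\xi)$ unchanged.
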